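# CARLEMAN ESTIMATES WITHOUT PSEUDOCONVEXITY AND PRECONDITIONERS FOR INVERSE PROBLEMS IN THREE-DIMENSIONAL RANDOM CONDUCTORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the three-dimensional inverse problem of electrocardiography and the elliptic Cauchy problem behind it. The torso conductivity is scalar, and its logarithm is a Gaussian field with $C^3$ samples whose Cameron–Martin space contains all smooth functions. The variance may be arbitrarily small. We prove that, almost surely, a smooth weight without critical points admits a Carleman estimate with subexponential loss if and only if it is a subsolution of the 3-Laplace equation. Hörmander's pseudoconvexity condition is thus replaced by its average.

Two consequences hold almost surely, for Lipschitz domains with a connected torso. First, the exact Hölder exponent of the Cauchy problem is given by the 3-harmonic potential $\vartheta$ of the torso. Second, if the regularization parameter $\alpha$ in the preconditioner of Nielsen and Mardal is replaced by $\alpha^{\vartheta(x)}$, then the bound $O(\alpha^{-1})$ for the condition number improves to $O(\alpha^{-\epsilon})$ for every $\epsilon>0$. This includes linear finite elements with mesh size $h\le\alpha^\gamma$, for any fixed $\gamma>0$. For a constant conductivity, both the Carleman estimate and the condition number bound can fail.

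*Key words and phrases.* Carleman estimates, Cauchy problem, optimality systems, preconditioning, random coefficients, electrocardiography.

## 1. INTRODUCTION

Let $H\Subset P\subset\mathbb R^3$ be bounded Lipschitz domains, the heart and the body, and let $G=P\setminus\overline H$ be the torso. The regularized inverse transmembrane potential problem reads

$$\min_{v\in H^1(H)}\Big\{\tfrac12\|Tu-d\|^2_{L^2(\partial P)}+\tfrac12\alpha\|v\|^2_{H^1(H)}\Big\}\tag{1}$$

subject to

$$\int_P\mathbf M\nabla u\cdot\nabla z\,dx=-\int_H\mathbf M_i\nabla v\cdot\nabla z\,dx\quad\text{for all }z\in H^1(P).\tag{2}$$

Here $T$ is the trace on $\partial P$, $0<\alpha\le1$, and in $G$ the tensor $\mathbf M$ equals a scalar conductivity $\sigma$.

Nielsen and Mardal [18] precondition the optimality system of (1)–(2) with three elliptic operators, scaled by $\alpha$, $\alpha$ and $1/\alpha$. They bound the condition number by $O(\alpha^{-1})$, observe this growth in planar computations, and attribute the fast convergence of the minimal residual method to the scarcity of small eigenvalues. Bounded condition numbers were later obtained with a fourth order block, when the control acts everywhere [17], and by restricting the state space, when it acts locally [5].

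The scale $\alpha$ is dictated by the heart, while the data on $\partial P$ call for the scale one. One is therefore led to keep the second order blocks of [18] and to use a variable scale $\alpha^{\vartheta(x)}$. With $\tau=\frac12\ln(1/\alpha)$, stability then depends on Carleman estimates

$$\|e^{\tau\phi}u\|_{L^2}\le C(\tau)\,\|e^{\tau\phi}\nabla\cdot(\sigma\nabla u)\|_{L^2}\tag{3}$$

for both $\phi=\vartheta$ and $\phi=-\vartheta$. The classical theory of (3) requires Hörmander's condition [11]

$$\phi''(\xi,\xi)+\phi''(\nabla\phi,\nabla\phi)\ge0\quad\text{whenever }\xi\perp\nabla\phi,\ |\xi|=|\nabla\phi|.\tag{4}$$

Weights for which both $\phi$ and $-\phi$ satisfy (4) are called limiting [13]. In the plane they are the harmonic functions. In $\mathbb R^3$ they belong to finite-dimensional families [4], and cannot be fitted to a general torso.

We show that this obstruction disappears when $\ln\sigma$ is a Gaussian field with $C^3$ samples, nondegenerate in the sense of Assumption A3 below. The mean of the left side of (4) over the circle of vectors $\xi$ is $\frac12|\nabla\phi|\Delta_3\phi$, where

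$$\Delta_3\phi=\nabla\cdot(|\nabla\phi|\nabla\phi).$$

Suppose that $G$ is connected, and let $\vartheta$ solve $\Delta_3\vartheta=0$ in $G$ with $\vartheta=1$ on $\overline H$ and $\vartheta=0$ on $\partial P$. With probability one, the following statements hold.

- For smooth $\phi$ without critical points, (3) holds on compact sets with $C(\tau)=e^{o(\tau)}$ if and only if $\Delta_3\phi\ge0$ (Theorem 4.1).
- Consider solutions in $G$ with $H^1$ norm at most one, and with zero flux and trace of size at most $\delta$ on $\partial P$. Their largest possible norm on a ball $Q\Subset G$ is $\delta^{1-\sup_Q\vartheta+o(1)}$ (Theorem 4.2).
- The scale $\alpha^{\vartheta(x)}$ gives the condition number $\alpha^{-o(1)}$, also for linear finite elements with $h\le\alpha^\gamma$ (Theorem 4.3).

Hölder stability for the Cauchy problem, with an unspecified exponent, is classical [1]. Theorem 4.2 identifies the exponent. It is the one that governs quasiregular mappings [9], although our equation is linear. For deterministic results on the degree of ill-posedness, see [8, 14].

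The proofs borrow several ideas. The regularizing effect of random perturbations on non-self-adjoint operators, and its study through determinants, is due to Hager and Sjöstrand [7, 20]. A double obstacle problem governs the exponentially small singular values of $\bar\partial$ on a surface [10]. Our energy density is a Ronkin function, whose minimization was proposed for lattice operators in [22]. Lemma 4.4 adapts the capacity method of Gurvits [6], in a form close to [2]. The last step towards Theorem 4.1 is the net argument for tall random matrices [15].

The results have definite limits. They concern scalar conductivities in three dimensions, the constants depend on the sample, and we obtain no rate in the $o(\cdot)$ terms. In particular, we do not claim a bounded condition number.

Section 2 states the assumptions and defines the preconditioner. Section 3 shows that randomness is needed. The theorems are proved in Section 4, with two lemmas deferred to appendices.

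## 2. ASSUMPTIONS, OPTIMALITY SYSTEM AND WEIGHTED PRECONDITIONER

**2.1. Assumptions.** Fix an open ball $D\subset\mathbb R^3$.

**A1:** $H\Subset P\Subset D$ are Lipschitz domains, and $G=P\setminus\overline H$ is connected.

**A2:** In $H$, the tensors $\mathbf M$ and $\mathbf M_i$ are measurable, symmetric, bounded and uniformly positive definite. In $G$, $\mathbf M=\sigma I$.

**A3:** $\sigma=e^{2\omega}$, where $\omega$ is a Gaussian random element of $C^3(\overline D)$, with any mean, whose Cameron–Martin space $\mathcal H$ contains $C^\infty(\overline D)$.

**A4:** The state space $W$ is either $H^1(P)$, in which case we set $h=0$, or the continuous piecewise linear space on a shape-regular tetrahedral mesh of $P$ that resolves $H$. The mesh size satisfies $h\le\alpha^\gamma$ for a fixed $\gamma>0$.

A Matérn field of smoothness greater than three and of any positive variance satisfies A3. By the closed graph theorem and density, A3 provides an integer $s\ge3$ such that $C^s(\overline D)$ is continuously embedded in $\mathcal H$.

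In the theorems, "almost surely" refers to one event, determined by $\omega$ alone. On this event the conclusions hold for all weights, domains and meshes.

We define $\vartheta$ as the unique minimizer of $\int|\nabla\phi|^3$ among the $\phi\in W^{1,3}(\mathbb R^3)$ that equal one in $H$ and zero outside $P$. It is continuous, and in $G$ it is 3-harmonic with $0<\vartheta<1$, see [9].

**2.2. Optimality system.** We take $v\in W|_H$, $u\in W$ and the multiplier $w\in W/\mathbb R$. Let $L$ be the Riesz map of the $H^1(H)$ inner product, and put

$$\langle Au,w\rangle=\int_P\mathbf M\nabla u\cdot\nabla w,\qquad\langle Bv,w\rangle=\int_H\mathbf M_i\nabla v\cdot\nabla w,\qquad\langle Ku,z\rangle=\int_{\partial P}uz.$$

The operator of the optimality system is

$$\mathcal A_\alpha=\begin{bmatrix}\alpha L&0&B'\\0&K&A'\\B&A&0\end{bmatrix}.$$

**2.3. Preconditioning.** Define $A_\pm$ like $A$, with $\mathbf M$ replaced by $\alpha^{\pm\vartheta}\mathbf M$, and let

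$$\mathcal B_\alpha^{-1}=\begin{bmatrix}\alpha L&0&0\\0&A_++K&0\\0&0&A_-\end{bmatrix}.\tag{5}$$

Replacing $\vartheta$ by one gives the preconditioner of [18]. The function $\vartheta$ depends only on the geometry. An approximation of it with uniform error $\eta$ changes the condition number by at most a factor $\alpha^{-2\eta}$.

We write $\|\cdot\|_+$ and $\|\cdot\|_-$ for the norms defined by the second and third blocks of (5), and $\|\cdot\|_{\pm,*}$ for their duals. By the Cauchy–Schwarz inequality, the norm of $\mathcal A_\alpha$ with respect to (5) is bounded independently of $\alpha$ and $h$. The first diagonal block shows that this norm is at least one.

## 3. TWO EXAMPLES

Both examples have $\sigma\equiv1$. We write $x'=(x_1,x_2)$.

**3.1. Example 1.** Off the $x_3$-axis, $\Delta_3(-\ln|x'|)=|x'|^{-3}>0$. Hence, near a point $x_0$ off the axis and for small $\eta>0$, the weight $\phi=-\ln|x'|-\eta|x-x_0|^2$ satisfies $\Delta_3\phi>0$.

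Let $\chi$ be a cutoff function equal to one near $x_0$, and let $u=\chi\,(x_1+ix_2)^\tau$ with $\tau\in\mathbb N$. Then $\|e^{\tau\phi}u\|_{L^2}\ge c\tau^{-3/4}$, whereas $\|e^{\tau\phi}\Delta u\|_{L^2}\le Ce^{-c\tau}$. The loss in (3) is exponential.

**3.2. Example 2.** Let $P$ be the unit ball, $H=\{|x'|<r,\ |x_3|<1/2\}$, $\mathbf M=I$ and $h=0$. Fix a ball $Q\Subset P\cap\{|x'|>1/2\}$. A segment has positive 3-capacity [9], so comparison gives $\vartheta\ge c_0>0$ on $Q$ for all small $r$.

Take $w=\operatorname{Re}(x_1+ix_2)^n$, where $n=\lceil\tau/\ln(1/r)\rceil$ and $\alpha=e^{-2\tau}$. Since $w$ is harmonic and $|\nabla w|=n|x'|^{n-1}$,

$$\alpha^{-1/2}\|\nabla w\|_{L^2(H)}+\|A'w\|_{+,*}\le C_r\,n,\qquad\|w\|_-\ge c\,e^{c_0\tau}2^{-n}.$$

For small fixed $r$, the vector $(0,0,w)$ therefore shows that $\kappa(\mathcal B_\alpha\mathcal A_\alpha)$ grows at least like a positive power of $1/\alpha$.

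## 4. THEORETICAL ANALYSIS

We first compute the determinant of an exponentially weighted resolvent. We then show that, for random $\omega$, a resolvent with two different weights has a determinant governed by an obstacle problem. This leaves only $o(\tau^2)$ independent functions that could violate (3), and a further small perturbation removes them.

**4.1. Notation.** After a dilation and a translation, $\overline D\subset(0,1)^3$. We regard $D$ as a subset of the torus $\mathbb T=\mathbb R^3/\mathbb Z^3$. The norms of $L^2(\mathbb T)$ and $L^2(Q)$ are $\|\cdot\|$ and $\|\cdot\|_Q$. Until Theorem 4.1 is proved, $\tau$ is a large integer unless stated otherwise.

For bounded complex $V$, put

$$S_V=-\Delta+1+V,\qquad R=S_0^{-1},\qquad R^V=S_V^{-1},\qquad\Theta(V)=\det\nolimits_2(I+VR).$$

The operator $R$ is Hilbert–Schmidt. The regularized determinant $\Theta$ is entire, vanishes exactly when $S_V$ is not invertible, and satisfies $\ln|\Theta(V)|\le C\|V\|_\infty^2$, see [19]. With $V(\omega)=1_D(\Delta\omega+\nabla\omega\cdot\nabla\omega-1)$, we have

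$$\mathcal Eu:=-\nabla\cdot(\sigma\nabla u)=e^\omega S_{V(\omega)}(e^\omega u)\quad\text{in }D.\tag{6}$$

For a Hilbert–Schmidt operator $X$ with singular values $s_j$, let

$$X_\psi=e^\psi Xe^{-\psi},\qquad\mathcal L(X)=\sum_j\ln^+s_j,\qquad\mathcal D(X)=\tfrac12\ln\det(I+X^*X).$$

Then $\mathcal L\le\mathcal D$, and neither increases when $X$ is multiplied by a contraction. The operator $X$ expands volumes of any dimension by at most the factor $e^{\mathcal L(X)}$.

A pair $\phi_-\le\phi_+$ in $C_c^\infty(D)$ is called *admissible*. We set

$$\mathcal I(\phi)=\frac1{12\pi}\int_{\mathbb T}|\nabla\phi|^3,\qquad\mathcal J=\mathcal J(\phi_-,\phi_+)=\min_{\phi_-\le\phi\le\phi_+}\mathcal I(\phi).$$

The minimum is over $W^{1,3}(\mathbb T)$. By mollification and truncation, it equals the infimum over Lipschitz functions.

**4.2. Determinants of weighted resolvents.**

**Lemma 4.1.** *Let $\phi_\tau\to\phi$ in $W^{1,\infty}(\mathbb T)$. Then*

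a) $\displaystyle\lim_{\epsilon\to0}\limsup_{\tau\to\infty}\big|\tau^{-3}\mathcal D(\epsilon\tau^2R_{\tau\phi_\tau})-\mathcal I(\phi)\big|=0$,

b) $\ln|\Theta(V)|+\mathcal D(R^V_{\tau\phi})\le(\mathcal I(\phi)+o(1))\tau^3$, *uniformly for $\|V\|_\infty\le\tau$ with $\Theta(V)\ne0$.*

*Proof.* Let $a=\|\nabla\phi\|_\infty+2$, $\mu=a^2\tau^2$, $0<\epsilon<1$, and

$$X=\mu\big((S_V+\mu)^{-1}\big)_{\tau\phi_\tau},\qquad\mathcal W=e^{X^*}\big((I-X)^*(I-X)+\epsilon^2X^*X\big)e^X.$$

Since $\mu R^V_{\tau\phi_\tau}=X(I-X)^{-1}$,

$$\mathcal D(\epsilon\mu R^V_{\tau\phi_\tau})=\tfrac12\ln\det\mathcal W-\ln\big|\det\big((I-X)e^X\big)\big|.\tag{7}$$

The last determinant is invariant under similarity, so it does not depend on the weight.

For $V=0$, the kernel of $X$ is the periodization of

$$\mu\,e^{\tau(\phi_\tau(x)-\phi_\tau(y))}\,\frac{e^{-\sqrt{1+\mu}\,|x-y|}}{4\pi|x-y|}\le\tau^3k(\tau(x-y)),\qquad k(z)=\frac{Ce^{-|z|}}{|z|}\in L^1\cap L^2.$$

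Hence $\|X\|\le C$ and $\|X\|_{HS}^2\le C\tau^3$. Consider a product of $p$ factors $X$ and $q$ factors $X^*$, in any order, with $p+q\ge2$. Write its trace as an integral of kernels and rescale by $\tau$ around one of the variables. The terms that wind around the torus are exponentially small. By dominated convergence at the points where $\phi$ is differentiable, $\tau^{-3}$ times the trace tends to

$$(2\pi)^{-3}\int_{\mathbb T}\int_{\mathbb R^3}m^p\,\overline m^{\,q}\,d\xi\,dx,\qquad m=\frac{a^2}{(\xi+i\nabla\phi)\cdot(\xi+i\nabla\phi)+a^2}.$$

The potential $V$ replaces $X$ by $X(I+VX/\mu)^{-1}$, and $\|V/\mu\|_\infty\le1/\tau$. The same bounds and limits therefore hold uniformly in $V$.

We have $c\epsilon^2\le\mathcal W\le C$. Moreover, $\mathcal W-I$ is an entire series in such products, and its trace norm is $O(\tau^3)$. Approximating $(\ln t)/(t-1)$ uniformly by polynomials, we obtain

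$$\frac{\ln\det\mathcal W}{2\tau^3}\to\frac1{(2\pi)^3}\iint F_\epsilon(m),\qquad F_\epsilon(m)=\operatorname{Re}m+\tfrac12\ln\big(|1-m|^2+\epsilon^2|m|^2\big).$$

As $\epsilon\to0$, $F_\epsilon$ decreases to $F_0$. To integrate $F_0$, rotate so that $\nabla\phi=(g,0,0)$ with $0\le g<a$, and put $\varkappa=|(\xi_2,\xi_3)|$. A contour shift shows that $\int m\,d\xi_1$ is independent of $g$. The identity $\int\ln\frac{t^2+b^2}{t^2+c^2}\,dt=2\pi(|b|-|c|)$ gives

$$\int\ln|1-m|\,d\xi_1=2\pi\Big(\max(g,\varkappa)-\sqrt{\varkappa^2+a^2}\Big).$$

Subtract the value at $g=0$, integrate in $\xi_2,\xi_3$ and divide by $(2\pi)^3$. The result is $g^3/(12\pi)$. Comparing (7) with the same identity for the zero weight, we find

$$\mathcal D(\epsilon\mu R^V_{\tau\phi_\tau})-\mathcal D(\epsilon\mu R^V)=(\mathcal I_\epsilon+o(1))\tau^3,\qquad\lim_{\epsilon\to0}\mathcal I_\epsilon=\mathcal I(\phi).\tag{8}$$

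The eigenvalues of $R$ give $\mathcal D(tR)\le Ct^{3/2}$, and a) follows.

For b) we use the inequality

$$\ln|\det\nolimits_2(I+Z)|+\mathcal D\big(Y(I+Z)^{-1}\big)\le2\mathcal D(Y)+\|Z\|_{HS}^2.\tag{9}$$

It suffices to check it for matrices. With $F=I+Y^*Y$, twice the left side is $\ln\det(F+Z+Z^*+Z^*Z)-\operatorname{tr}(Z+Z^*)$. By the concavity of $\ln\det$, this is at most

$$\ln\det F+\|Z\|_{HS}^2+2\|I-F^{-1}\|_{HS}\|Z\|_{HS}.$$

Since $\|I-F^{-1}\|_{HS}^2\le\ln\det F$, (9) follows. For $Z=VR$ and $Y=\epsilon\mu R$, it gives

$$\ln|\Theta(V)|+\mathcal D(\epsilon\mu R^V)\le C\epsilon^{3/2}\tau^3+C\tau^2.$$

Add (8), note that $\epsilon\mu\ge1$ for large $\tau$, and let $\epsilon\to0$. $\square$

Next we show that the same quantity is carried by singular values larger than any power of $\tau$.

**Lemma 4.2.** *If $\phi_\tau\to\phi$ in $C^\infty(\mathbb T)$ and $b\ge0$ is fixed, then $\mathcal L(\tau^{-b}R_{\tau\phi_\tau})\ge(\mathcal I(\phi)-o(1))\tau^3$.*

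*Proof.* The inverse of $R_{\tau\phi_\tau}$ is $S'+S''$, where

$$S'=-\Delta+1-\tau^2|\nabla\phi_\tau|^2,\qquad S''=\tau(2\nabla\phi_\tau\cdot\nabla+\Delta\phi_\tau)$$

are symmetric and antisymmetric, respectively. Let $n(t)$ be the number of singular values $s_j\ge1/t$. On the span of the corresponding left singular vectors, $\|(S'+S'')u\|\le t\|u\|$. Hence

$$\|\nabla u\|^2\le(t+C\tau^2)\|u\|^2,\tag{10}$$

and $n(t)\le Ct^{3/2}$ for $t\ge\tau^2$.

For $t\le\tau^2$, (10) gives $|([S',S'']u,u)|\le C\tau^3\|u\|^2$. Thus $\|S'u\|\le t'\|u\|$ with $t'=t+C\tau^{3/2}$, and $S'$ has at least $n(t)$ eigenvalues in $[-t',t']$.

Apply Dirichlet–Neumann bracketing on cubes of side $\ell=1/\lceil\tau^{1/2}\rceil$. On each cube the potential in $S'$ varies by $O(\tau^{3/2})$. For $\lambda\le C\tau^2$, both counting functions of the Laplacian on the cube equal $\ell^3\lambda_+^{3/2}/(6\pi^2)+O(\ell^2\tau^2)$. It follows that

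$$n(t)\le C\tau(t+\tau^{3/2})\quad\text{for }t\le\tau^2.$$

With $t_0=\epsilon\tau^2$, we conclude that

$$\mathcal D(t_0R_{\tau\phi_\tau})-\mathcal L(\tau^{-b}R_{\tau\phi_\tau})\le\int_{\tau^{-b}}^{t_0}\frac{n(t)}t\,dt+2t_0^2\int_{t_0}^\infty\frac{n(t)}{t^3}\,dt\le C\epsilon\tau^3+o(\tau^3).$$

Now use Lemma 4.1 a). $\square$

**4.3. An auxiliary matrix.** Let $\Lambda=\tau^{-2}\mathbb Z^3/\mathbb Z^3$ and $N=|\Lambda|=\tau^6$. For $x\in\Lambda$, let $e_x$ be the $L^2$-normalized indicator of the ball with center $x$ and radius $\tau^{-2}/4$. The matrix $\Gamma_{xy}=(Re_y,e_x)$ is translation invariant, and $\|\Gamma\|\le1$.

We write $\psi(S)=\sum_{x\in S}\psi(x)$. In this subsection, the next one and Appendix A, the letters $S$ and $T$ denote subsets of $\Lambda$.

**Lemma 4.3.** *For an admissible pair and fixed $b\ge0$,*

$$\min_{\tau\phi_-\le\psi\le\tau\phi_+}\mathcal D(\tau^{-b}\Gamma_\psi)\ge(\mathcal J-o(1))\tau^3,$$

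*where $\psi$ ranges over functions on $\Lambda$.*

*Proof.* First let $\psi=\tau\phi_\tau|_\Lambda$, with $\phi_\tau\to\phi$ in $C^\infty$. Then $\Gamma_\psi=E_-R_{\tau\phi_\tau}E_+^*$, where

$$(E_\pm u)_x=\big(u,\,e^{\pm\tau(\phi_\tau-\phi_\tau(x))}e_x\big).$$

We have $\|E_\pm\|\le2$, and Poincaré's inequality on the lattice cubes gives $\|u\|\le C|E_\pm u|+C\tau^{-2}\|\nabla u\|$. By (10), applied to $\pm\phi_\tau$, the maps $E_\pm$ are uniformly bounded below on the left and right singular spaces for $s_j\ge1$. Splitting off the other singular values gives $s_j(\Gamma_\psi)\ge c\,s_j(R_{\tau\phi_\tau})-4$. Lemma 4.2, with $b+1$ in place of $b$, now yields

$$\mathcal D(\tau^{-b}\Gamma_{\tau\phi_\tau})\ge(\mathcal I(\phi)-o(1))\tau^3.\tag{11}$$

For general $\psi$, the Cauchy–Binet formula

$$\det(I+t^2\Gamma_\psi^*\Gamma_\psi)=\sum_{|S|=|T|}t^{2|S|}e^{2\psi(S)-2\psi(T)}(\det\Gamma_{S,T})^2$$

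shows that $\mathcal D(t\Gamma_\psi)$ is convex in $\psi$. It is also translation invariant, so averaging translates of $\psi$ does not increase it.

Let $\psi_\tau$ be minimizers. Along a subsequence realizing the lower limit, the piecewise constant extensions of $\psi_\tau/\tau$ converge weakly-$*$ to some $\phi$ between the obstacles. For a smooth mollifier $\zeta\ge0$, the functions

$$\phi_\tau=\frac{\sum_y\zeta(\cdot-y)\psi_\tau(y)}{\tau\sum_y\zeta(y)}$$

converge to $\zeta*\phi$ in $C^\infty$. By (11), the lower limit of $\tau^{-3}\mathcal D(\tau^{-b}\Gamma_{\psi_\tau})$ is at least $\mathcal I(\zeta*\phi)$. Let $\zeta$ concentrate and use the lower semicontinuity of $\mathcal I$. $\square$

The following inequality, proved in Appendix A, extracts one large minor. Its main feature is that the indices in $S\cap T$ carry no exponential weight. They will be the positions of weak scatterers.

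**Lemma 4.4.** *For a real $N\times N$ matrix $\Gamma$ and vectors $\psi_-\le\psi_+$, there are index sets with $|S|=|T|$ such that*

$$\min_{\psi_-\le\psi\le\psi_+}e^{\mathcal D(\Gamma_\psi)}\le e\,(2N^3)^{|S|/2}\,e^{\psi_-(S\setminus T)-\psi_+(T\setminus S)}\,|\det\Gamma_{S,T}|.$$

**4.4. The obstacle problem.** For an admissible pair, put

$$X(\omega)=e^{\tau\phi_-}R^{V(\omega)}e^{-\tau\phi_+}.$$

We first construct one complex $\omega$ for which this operator has a large minor.

**Lemma 4.5.** *There are entire functions $\Phi_\tau$ on $C^2(\overline D;\mathbb C)$, and a bounded sequence $\omega_\tau$ in $C^s(\overline D;\mathbb C)$, such that*

$$\ln|\Phi_\tau(\omega_\tau)|\ge(\mathcal J-o(1))\tau^3$$

*and, whenever $\Theta(V(\omega))\ne0$,*

$$\ln|\Phi_\tau(\omega)|\le\ln|\Theta(V(\omega))|+\mathcal L(X(\omega)/\tau).\tag{12}$$

*Proof.* The exponent $b$, depending only on $s$, is chosen below. Apply Lemmas 4.3 and 4.4 to $\tau^{-b-12}\Gamma$, with $\psi_\pm=\tau\phi_\pm$. Let $Z_0$ consist of the points of $S\cap T$ where $\phi_-<\phi_+$. Put $S_0=S\setminus Z_0$, $T_0=T\setminus Z_0$ and

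$$\lambda=\tau^{-2|S_0|}\,e^{\tau\phi_-(S_0)-\tau\phi_+(T_0)}.$$

Expand $\det\Gamma_{S,T}$ in the entries $\Gamma_{xx}$, $x\in Z_0$, and select the largest of the $2^{|Z_0|}$ terms. We obtain a set $Z=\{x_1,\dots,x_r\}\subset Z_0$ with

$$\lambda\,|\det\Gamma^0_{S_0\cup Z,\,T_0\cup Z}|\ge\tau^{br}e^{(\mathcal J-o(1))\tau^3},\tag{13}$$

where $\Gamma^0$ is $\Gamma$ with the diagonal entries at $Z$ set to zero. Define

$$f(V)=\Theta(V)\det\big((R^Ve_y,e_x)\big)_{x\in S_0,\,y\in T_0},\qquad\Phi_\tau(\omega)=\lambda f(V(\omega)).$$

The supports of the $e_x$ are disjoint, and $\tau\phi_\pm$ varies by $O(1/\tau)$ on each. This gives (12).

*A derivative of $f$.* Let $E_S$ and $E_T$ have the columns $e_x$, for $x\in S_0$ and $x\in T_0$. By Schur's formula, $f(V)$ is a constant multiple of the regularized determinant of

$$\begin{bmatrix}E_S^*RE_T&E_S^*R\\VRE_T&I+VR\end{bmatrix}.$$

In particular, $f$ is entire. Let $g(x-y)$ be the kernel of $R$, and let $\beta_i$ be bounded functions supported within distance $\tau^{-2}/4$ of $x_i$. Then

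$$\partial_{t_1}\cdots\partial_{t_r}f\Big(\sum t_i\beta_i\Big)\Big|_{t=0}=\int\Psi(z_1,\dots,z_r)\prod_i\beta_i(z_i)\,dz,\tag{14}$$

where

$$\Psi(z)=\det\begin{bmatrix}(Re_y,e_x)&(Re_x)(z_j)\\(Re_y)(z_i)&g(z_i-z_j)1_{i\ne j}\end{bmatrix}.$$

Indeed, for a smooth kernel, $f(V)$ is $e^{-\operatorname{tr}VR}$ times the Fredholm determinant of the block operator. Formula (14) is then a term of Fredholm's series, in which the exponential factor removes the diagonal. Mollifying $g$ gives the general case, since the supports are separated.

*Choice of the $\beta_i$.* A solution of $\Delta u=u$ near the support of $e_x$ satisfies $(u,e_x)=c_\tau u(x)$, with $0<c_\tau\le1$. Hence $|\Psi(x_1,\dots,x_r)|$ is at least the absolute value of the minor in (13). In particular, it exceeds $e^{-C\tau N}$.

By interior analyticity, $\Psi$ is holomorphic on the polydisc of radius $c\tau^{-2}$ about $(x_1,\dots,x_r)$. The entries are $O(\tau^2)$ there, so $|\Psi|\le\tau^{CN}$.

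On $[-1,1]$, multiply the weight $(1-t^2)^{s+1}$ by its reproducing kernel at zero for polynomials of degree at most $N^2$, and extend by zero. The result is a $C^s$ function that reproduces the value at zero of these polynomials. By the inequalities of Nikolskii and Markov, its $C^s$ norm is bounded by a power of $N$.

Let $\beta_i$ be the threefold tensor product, scaled to the cube of half-side $c\tau^{-2}/4$ about $x_i$ and of integral one. Choose $b$ so that $\|\beta_i\|_{C^s}\le\tau^{b-1}$. Taylor expansion in one variable $z_i$ at a time shows that (14) differs from $\Psi(x_1,\dots,x_r)$ by at most $\tau^{CN}2^{-N^2}$. This is negligible compared with $e^{-C\tau N}$.

By (13) and Cauchy's estimate, there are complex $t_i$ with $|t_i|\le\tau^{-b}$ such that $V_*=\sum t_i\beta_i$ satisfies

$$\lambda|f(V_*)|\ge e^{(\mathcal J-o(1))\tau^3}.$$

*The conductivity.* The potential $V_*$ is supported in $D$, and $\|V_*\|_{C^s}\le C/\tau$. Let $\omega_0$ be the first coordinate function, so that $V(\omega_0)=0$. Schauder estimates and the inverse function theorem give a small solution $y\in C^{s,1/2}(\overline D;\mathbb C)$ of

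$$\Delta y+2\partial_1y+\nabla y\cdot\nabla y=V_*,\qquad y|_{\partial D}=0.$$

Then $\omega_\tau=\omega_0+y$ satisfies $V(\omega_\tau)=V_*$. $\square$

The passage from one conductivity to most of them is proved in Appendix B.

**Lemma 4.6.** *Assume A3. Let $\Phi$ be entire on $C^2(\overline D;\mathbb C)$, and let $1\le\eta\le\tau^3$. Suppose that $|\Phi|\le e^\eta$ on the ball of radius $\tau^{1/3}$ about zero, and that $|\Phi(\omega_*)|\ge e^{-\eta}$ for some $\omega_*$ with $\|\omega_*\|_{C^s}\le C_0$. Then*

$$\mathbb P\big(|\Phi(\omega)|<e^{-C\eta}\big)\le C\tau^{-2},$$

*where $C$ depends only on $C_0$ and the law of $\omega$.*

**Lemma 4.7.** *Assume A3. For each admissible pair, with probability at least $1-C\tau^{-2}$,*

$$\big|\ln|\Theta(V(\omega))|\big|\le C\tau^2\quad\text{and}\quad\mathcal L(X(\omega)/\tau)\ge(\mathcal J-o(1))\tau^3,\tag{15}$$

*where the term $o(1)$ is deterministic.*

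*Proof.* On the ball of radius $\tau^{1/3}$ we have $\|V(\omega)\|_\infty\le\tau$. By Fernique's theorem, the random $\omega$ lies in this ball except with probability $O(\tau^{-2})$. Lemma 4.6, with $\Phi=\Theta\circ V$ and $\omega_*=\omega_0$, gives the first bound.

If $\phi$ is Lipschitz and lies between the obstacles, then $\mathcal L(X(\omega))\le\mathcal D(R^{V(\omega)}_{\tau\phi})$. By (12), Lemma 4.1 b) and continuity, $\ln|\Phi_\tau|\le(\mathcal J+o(1))\tau^3$ on the whole ball. Apply Lemma 4.6 to $e^{-\mathcal J\tau^3}\Phi_\tau$, with $\eta=o(\tau^3)$, and use (12) again. $\square$

Our sharpness statements rest on the following consequence.

**Corollary 4.1.** *Under A3, the following holds almost surely, for all admissible pairs and all smooth $\psi\le\phi_+$. If*

$$\|e^{\tau\phi_-}y\|\le C\big(\|e^{\tau\phi_+}S_{V(\omega)}y\|+\|e^{\tau\psi}y\|\big),\qquad y\in H^2(\mathbb T),\tag{16}$$

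*for an unbounded set of real $\tau>0$, then $\mathcal J(\phi_-,\phi_+)\le\mathcal I(\psi)$.*

*Proof.* Rounding $\tau$ changes only $C$. Lowering $\phi_-$ and raising $\phi_+$ preserves (16). By lower semicontinuity, it therefore suffices to treat a countable family of pairs that enclose any given pair arbitrarily closely. For these, the Borel–Cantelli lemma gives (15) for all large $\tau$.

With $X'=e^{\tau\psi}R^{V(\omega)}e^{-\tau\phi_+}$, (16) says that $X^*X\le C(I+X'^*X')$. Hence

$$\mathcal L(X/\tau)\le\mathcal D(X')\le\mathcal D\big(R^{V(\omega)}_{\tau\psi}\big),$$

and Lemma 4.1 b) applies. $\square$

**4.5. Carleman estimates.** We need propagation of smallness from sets of positive measure. Let $\|\omega\|_{C^3}\le M$, let $Q$ be a ball whose concentric double $2Q$ lies in $D$, and let $\Sigma\subset Q$ satisfy $|\Sigma|\ge c_1|Q|$. Then, for $u\in L^2(2Q)$,

$$\|u\|_Q\le C\big(\|u\|_\Sigma+\|\mathcal Eu\|_{H^{-2}(2Q)}\big)^\nu\,\|u\|_{2Q}^{1-\nu}.\tag{17}$$

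Here $\nu\in(0,1)$ depends only on $M$ and $c_1$, while $C$ may also depend on $Q$.

For $\mathcal Eu=0$, the version with supremum norms holds for all Lipschitz coefficients [16]. Chebyshev's inequality and interior estimates convert it to $L^2$ norms. For general $u$, let $u'$ be its orthogonal projection onto the solutions in $L^2(2Q)$. Then $u-u'=\mathcal Ez$ with $z\in H_0^2(2Q)$ and $\|z\|_{H^2}\le C\|\mathcal Ez\|$. Testing with $z$ gives

$$\|u-u'\|_{2Q}\le C\|\mathcal Eu\|_{H^{-2}(2Q)},\tag{18}$$

and (17) follows.

**Theorem 4.1.** *Assume A3. Almost surely, for every open $\Omega\subset D$ and every $\phi\in C^\infty(\Omega)$ without critical points, the following are equivalent:*

a) $\Delta_3\phi\ge0$ *in* $\Omega$.

b) *For every open $\Omega_0\Subset\Omega$ and every $\epsilon>0$, there is $C$ such that*

$$\|e^{\tau\phi}u\|\le Ce^{\epsilon\tau}\|e^{\tau\phi}\mathcal Eu\|\quad\text{for all real }\tau\ge1\text{ and all }u\in H_0^2(\Omega_0).$$

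*Proof.* We first show that a) implies b).

*Step 1: reductions.* For $\eta>0$, $\Delta_3(\phi+\eta e^\phi)>0$. A small uniform change of the weight is absorbed by $e^{\epsilon\tau}$. It is thus enough to treat a countable family of strict weights and of sets $\Omega_0$, and large integers $\tau$.

Fix $\phi\in C_c^\infty(D)$ with $\Delta_3\phi>0$ on $\overline{\Omega_0}$. Choose $\chi\in C_c^\infty(\{\Delta_3\phi>0\})$ with $0\le\chi\le1$ and $\chi=1$ on an open set $\Omega_1\Supset\Omega_0$. By convexity, $\mathcal J(\phi-\chi,\phi)=\mathcal I(\phi)$. Put

$$\mathcal S=(S_{V(\omega)})_{\tau\phi},\qquad X=e^{-\tau\chi}\mathcal S^{-1}.$$

Fix $M>1$ and $0<\epsilon<1/8$. In Steps 2–4 we assume that $\|\omega\|_{C^3}\le M$ and that (15) holds for the pair $(\phi-\chi,\phi)$. All bounds are uniform over such $\omega$, and all functions are real.

*Step 2: few functions violate the estimate.* Consider the eigenfunctions of the form $\|\mathcal Su\|^2$ on $H_0^2(\Omega_0)$, relative to $\|u\|^2$. Let $\mathcal N$ be the span of those with eigenvalue at most $e^{-2\epsilon\tau}$.

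The eigenvalues of the form $\|f\|^2+\|\mathcal S^{-1}f\|^2$, relative to $\|f\|^2+\|Xf\|^2$, are at least one. By (15) and Lemma 4.1 b), their product is

$$e^{2\mathcal D(\mathcal S^{-1})-2\mathcal D(X)}=e^{o(\tau^3)}.$$

On $\mathcal S\mathcal N$, the quotient of these two forms is at least $\frac12e^{2\epsilon\tau}$. Hence

$$\dim\mathcal N=o(\tau^2).\tag{19}$$

*Step 3: the adjoint has many approximate solutions in every ball.* Cover $\overline{\Omega_0}$ by finitely many balls $Q$ of radius $\rho$ with $2Q\subset\Omega_1$. The radius is fixed in Step 4, independently of $\tau$.

Let $\mathcal Y$ be spanned by the right singular vectors of $X$ with $s_j\ge\tau$. Then $\dim\mathcal Y\le\mathcal L(X)/\ln\tau=o(\tau^3)$. Each $v\in\mathcal Y$ equals $X^*g$ with $\|g\|\le\|v\|$, so

$$\|\mathcal S^*v\|\le\|v\|,\qquad\|\mathcal S^*v\|_{\Omega_1}\le e^{-\tau}\|v\|.\tag{20}$$

Since $\Delta_3\phi>0$ in $Q$, there is $\chi_Q\in C_c^\infty(Q)$ with $0\le\chi_Q\le1$ and $\mathcal I(\phi+\chi_Q)<\mathcal I(\phi)$. Let $\mu_j\in[e^{-\tau},1]$ be the singular values of multiplication by $e^{-\tau\chi_Q}$, as a map $\mathcal Y\to L^2$. The expansion of volume by $e^{-\tau\chi_Q}X^*$ on $X\mathcal Y$ shows that

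$$\mathcal L(X/\tau)+\sum_j\ln\mu_j\le\mathcal L(Xe^{-\tau\chi_Q})\le\mathcal D\big(R^{V(\omega)}_{\tau(\phi+\chi_Q)}\big).$$

By (15) and Lemma 4.1 b), $\sum\ln\mu_j\le-c\tau^3$. The terms with $\mu_j>1/2$ contribute only $o(\tau^3)$, and each of the others is at least $-\tau$.

Let $\mathcal Y_Q$ be spanned by the singular vectors with $\mu_j\le1/2$. As $\chi_Q=0$ outside $Q$, we obtain

$$\dim\mathcal Y_Q\ge c_\rho\tau^2,\qquad\|v\|_Q\ge\tfrac12\|v\|\quad\text{for }v\in\mathcal Y_Q.\tag{21}$$

*Step 4: the conductivity couples the two spaces.* In this step $C_1$ denotes constants independent of $\rho$, and $\tau$ is large depending on $\rho$.

Let $u\in\mathcal N$ be a unit vector. Choose a ball $Q=Q(u)$ of the cover with $\|u\|_Q\ge c_\rho$, and let $v\in\mathcal Y_Q$ be a unit vector. With $x_0$ the center of $Q$, apply (17), for $c_1=1/3$, to

$$e^{-\omega-\tau(\phi-\phi(x_0))}u\qquad\text{and}\qquad e^{-\omega+\tau(\phi-\phi(x_0))}v.$$

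Their norms are at least $e^{-C_1\rho\tau}$ on $Q$ and at most $e^{C_1\rho\tau}$ on $2Q$. By (6) and (20), their residuals are at most $e^{(C_1\rho-\epsilon)\tau}$. For small $\rho$, it follows that each of $|u|$ and $|v|$ exceeds $e^{-C_1\rho\tau}$ on at least two thirds of $Q$. Therefore

$$\|uv\|\ge e^{-C_1\rho\tau}.\tag{22}$$

Elliptic regularity gives $\|u\|_{H^2}+\|v\|_{H^2}\le C\tau^2$, and so $\|uv\|_{C^{1/2}}\le C\tau^4$.

Let $\omega'$ be an independent centered Gaussian Fourier series on $\mathbb T$, whose coefficients have standard deviations $(1+|k|)^{-s-4}$. Its restriction to $D$ takes values in $C^s(\overline D)$. Its Cameron–Martin space contains $C^{s'}(\overline D)$ for some $s'$.

The derivative of $V$ at $\omega$ is $\dot Vz=\Delta z+2\nabla\omega\cdot\nabla z$. Solve $\dot Vz=uv$ in $D$ with zero boundary values, so that $\|z\|_{C^{2,1/2}}\le C\tau^4$. Extend $z$ and mollify it at a scale $e^{-C_1\rho\tau}$, with $C_1$ sufficiently large. By (22), the resulting $\tilde z$ satisfies

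$$\int(\dot V\tilde z)\,uv\ge\tfrac12\|uv\|^2,\qquad\|\tilde z\|_{C^{s'}}\le e^{C_1\rho\tau}.$$

The standard deviation of $\int(\dot V\omega')uv$ is therefore at least $e^{-C_1\rho\tau}$. Fix $\rho$ so that $C_1\rho\le\epsilon$.

This holds for every unit $v\in\mathcal Y_Q$. Hence the orthogonal projection $\Pi_Q((\dot V\omega')u)$ onto $\mathcal Y_Q$ is a Gaussian vector with covariance at least $e^{-2\epsilon\tau}I$. By (21),

$$\mathbb P_{\omega'}\big(\|\Pi_Q((\dot V\omega')u)\|\le e^{-2\epsilon\tau}\big)\le e^{-\epsilon c_\rho\tau^3}.\tag{23}$$

*Step 5: removal of the exceptional functions.* Put $t=e^{-4\epsilon\tau}$. By (19), the unit sphere of $\mathcal N$ has a $t$-net with $e^{o(\tau^3)}$ elements. Except with probability $O(\tau^{-2})$, we have $\|\omega'\|_{C^s}\le\tau$, and the event in (23) fails for every element of the net. Assume both.

Replacing $\omega$ by $\omega+t\omega'$ replaces $\mathcal S$, in $D$, by

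$$\widetilde{\mathcal S}=\mathcal S+t\dot V\omega'+t^2|\nabla\omega'|^2.$$

Suppose that a unit vector $u\in H_0^2(\Omega_0)$ satisfies $\|\widetilde{\mathcal S}u\|\le t^2$. Then $\|\mathcal Su\|\le C\tau t$, so $u$ lies within $C\tau e^{-3\epsilon\tau}$ of an element $u_0$ of the net.

For unit $v\in\mathcal Y$, (20) gives $|(\mathcal Su,v)|\le e^{-\tau}\le t^2$. Thus $|((\dot V\omega')u,v)|\le C\tau^2t$, and

$$|((\dot V\omega')u_0,v)|\le C\tau^2e^{-3\epsilon\tau}\le e^{-2\epsilon\tau}.$$

This is the excluded event for $u_0$. Consequently, $\|u\|\le e^{8\epsilon\tau}\|\widetilde{\mathcal S}u\|$ on $H_0^2(\Omega_0)$.

By the Cameron–Martin theorem, the laws of $\omega+t\omega'$ and $\omega$ differ in total variation by at most $t\,\mathbb E\|\omega'\|_{\mathcal H}\le Ct$. Together with Lemma 4.7, this shows that

$$\mathbb P\big(\|\omega\|_{C^3}\le M-1\ \text{ and }\ \|u\|>e^{8\epsilon\tau}\|\mathcal Su\|\text{ for some }u\in H_0^2(\Omega_0)\big)\le C\tau^{-2}.$$

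Apply the Borel–Cantelli lemma for countably many $M$ and $\epsilon$. By (6), we obtain b).

*The converse.* Suppose that b) holds and that $\Delta_3\phi<0$ on a ball $Q\Subset\Omega$. After changing $\phi$ away from $\overline Q$, we may assume that $\phi\in C_c^\infty(D)$. Choose $0\le\chi\in C_c^\infty(Q)$ with $\mathcal I(\phi-\chi)<\mathcal I(\phi)$. Choose $0\le\chi_1\in C_c^\infty(Q)$ equal to one near $\operatorname{supp}\chi$.

Apply b) to $\chi_1e^{-\omega}y$, where $y\in H^2(\mathbb T)$. The commutator terms are supported away from $\operatorname{supp}\chi$, and the weighted Caccioppoli inequality bounds them with a polynomial loss in $\tau$. For each $\eta>0$ this proves (16), with

$$\phi_-=\phi-\eta\chi_1,\qquad\phi_+=\phi,\qquad\psi=\phi-\chi.$$

Corollary 4.1 gives $\mathcal J(\phi-\eta\chi_1,\phi)\le\mathcal I(\phi-\chi)$. As $\eta\to0$, lower semicontinuity yields $\mathcal I(\phi)\le\mathcal I(\phi-\chi)$, a contradiction. $\square$

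**4.6. Stability of the Cauchy problem.** From now on, $\omega$ is a sample for which Corollary 4.1 and Theorem 4.1 hold. The function $\vartheta$ may have critical points and need not be smooth, so we use a comparison argument.

Let $\tau_j\to\infty$, and let $u_j\in L^2(G)$ be extended by zero, with $\|u_j\|\le e^{C\tau_j}$. Define the *profiles*

$$U(x)=\inf_Q\limsup_j\frac{\ln\|u_j\|_Q}{\tau_j},\qquad U'(x)=\inf_Q\limsup_j\frac{\ln\|\mathcal Eu_j\|_{H^{-2}(Q)}}{\tau_j},$$

where $Q\subset D$ runs over the balls centered at $x$. Both are upper semicontinuous. If $g$ is continuous and $U\le g$ on a compact set, then a finite covering bounds the norm of $e^{-\tau_jg}u_j$ on that set by $e^{o(\tau_j)}$.

**Lemma 4.8.** *Let $g\in C(\overline G)$ be 3-harmonic in $G$. Suppose that $U'<U$ at every point of $\overline G$ where $U>g$. Then $U\le g$ on $\overline G$.*

*Proof.* At $x\in\partial G$, the functions $u_j$ vanish on a fixed fraction of every small ball. By (17), $U(x)\le\nu U'(x)+(1-\nu)U(x)$. The hypothesis then forces $U(x)\le g(x)$.

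We claim that $\max(U,g)$ is a viscosity subsolution of $\Delta_3$ in $G$. Only points $x_0$ with $U(x_0)>g(x_0)$ need attention. If the claim fails at such a point, there is a quadratic polynomial $\psi$ that touches $U$ strictly from above at $x_0$, with $\Delta_3\psi<0$ nearby. In particular, $\nabla\psi\ne0$ nearby.

Since $U'(x_0)<\psi(x_0)$, (18) provides a small ball $2Q$ about $x_0$, a number $\eta>0$, and exact solutions $u_j'$ in $2Q$ with

$$\|e^{-\tau_j\psi}(u_j-u_j')\|_{2Q}\le e^{-\eta\tau_j}\quad\text{for large }j.$$

Let $\chi\in C_c^\infty(Q)$ equal one near $x_0$. Strict touching and Caccioppoli's inequality give $\|e^{-\tau_j\psi}\mathcal E(\chi u_j')\|\le e^{-c\tau_j}$. Theorem 4.1, with $\phi=-\psi$, then gives $U(x_0)<\psi(x_0)$. This contradiction proves the claim.

Viscosity subsolutions of $\Delta_3$ are 3-subharmonic [12]. They therefore obey the comparison principle with 3-harmonic functions, which gives $U\le g$. $\square$

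**Theorem 4.2.** *Assume A1 and A3. For a ball $Q\Subset G$, let $m_Q(\delta)$ be the supremum of $\|u\|_Q$ over the weak solutions of $\mathcal Eu=0$ in $G$ that have zero flux on $\partial P$ and satisfy*

$$\|u\|_{H^1(G)}\le1,\qquad\|u\|_{L^2(\partial P)}\le\delta.$$

*Almost surely, for every such ball,*

$$\lim_{\delta\to0}\frac{\ln m_Q(\delta)}{\ln\delta}=1-\sup_Q\vartheta.$$

*Proof.* Take such solutions $u_j$, with $\delta=e^{-\tau_j}$. Then $U\le0$, and $U'=-\infty$ in $G$. For $z\in H_0^2$ of a small ball, Green's formula reads

$$\int_Gu\,\mathcal Ez=\int_G\sigma\nabla u\cdot\nabla z-\int_{\partial G}\sigma u\,\partial_nz.\tag{24}$$

It shows that $U'\le-1$ on $\partial P$. Lemma 4.8 gives $U\le\vartheta-1$, which is the upper bound for $m_Q$.

Suppose that the lower bound fails. Then there is $\beta$, with $0<\beta<\sup_Q\vartheta$, such that

$$e^{-\beta\tau}\|u\|_Q\le e^{-\tau}\|u\|_{H^1(G)}+\|u\|_{L^2(\partial P)}\tag{25}$$

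for all solutions with zero flux and for an unbounded set of $\tau$.

Take an admissible pair with values in $[-1,0]$ such that $\phi_+=0$ outside $H$, $\phi_-=-1$ on $P\setminus Q$, and $\phi_-\le-\beta$ on $Q$. Take $\psi\in C_c^\infty(P)$ with values in $[-1,0]$ and $\psi=-1$ on $H$. We verify (16).

Let $y$ be such that the bracket in (16) is at most one. Then $\|y\|_{H^1}\le Ce^\tau$. Choose $\chi\in C_c^\infty(P)$ equal to one near $\overline Q\cup\operatorname{supp}\psi$. By Caccioppoli's inequality, $\|\mathcal E(\chi e^{-\omega}y)\|_G\le C$.

Remove this residual by subtracting the solution of the problem in $G$ with zero values on $\partial H$ and zero flux on $\partial P$. The correction is bounded in $H^1(G)$, so (25) gives $e^{-\beta\tau}\|y\|_Q\le C$. Outside $Q$ we have $\phi_-\le\psi$. Thus (16) holds.

Apply Corollary 4.1 and minimize over $\psi$. Since the domains are Lipschitz, this gives $\mathcal J(\phi_-,\phi_+)\le\mathcal I(\vartheta)$.

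Now let $\phi_+\to-1_H$ and $\phi_-\to-1_{P\setminus Q}-\beta1_Q$ almost everywhere. A weak limit of the minimizers equals $-1$ in $H$, vanishes outside $P$, is at least $-\beta$ in $Q$, and has energy at most $\mathcal I(\vartheta)$. By uniqueness it is $-\vartheta$. Hence $\vartheta\le\beta$ in $Q$, contrary to the choice of $\beta$. $\square$

**4.7. The condition number.** We now return to the preconditioner (5).

**Theorem 4.3.** *Assume A1–A4. Almost surely, for every $\epsilon>0$, there is a constant $C$ such that*

$$\kappa(\mathcal B_\alpha\mathcal A_\alpha)\le C\alpha^{-\epsilon}\qquad\text{for }0<\alpha\le1.$$

*The constant depends on $\epsilon$, $\omega$, $\gamma$, the geometry, the bounds in A2 and the shape regularity, but not on $\alpha$ or $h$.*

*Proof.* As in [23], it suffices to prove one estimate for the state and one for the multiplier:

$$\|u\|_+\le C\alpha^{-\epsilon/2}\big(\|Tu\|_{L^2(\partial P)}+\|Au\|_{-,*}\big),\tag{26}$$

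$$\|w\|_-\le C\alpha^{-\epsilon/2}\big(\alpha^{-1/2}\|\nabla w\|_H+\|A'w\|_{+,*}\big).\tag{27}$$

Write $\alpha=e^{-2\tau}$, so that $h\le e^{-2\gamma\tau}$.

*Two local bounds.* Let $Q$ be a ball. Suppose that $u\in W$ satisfies

$$\int_P\mathbf M\nabla u\cdot\nabla z=\int_PF\cdot\nabla z\tag{28}$$

for all $z\in W$ supported in $2Q$. For $h$ small compared with $Q$, we then have

$$\|\nabla u\|_{Q\cap P}\le C_Q\big(\|u\|_{2Q\cap P}+\|F\|_{2Q\cap P}\big),\tag{29}$$

$$\Big|\int_P\mathbf M\nabla u\cdot\nabla z\Big|\le C\big(\|F\|_{2Q\cap P}+h\|\nabla u\|_{2Q\cap P}\big)\|z\|_{H^2},\qquad z\in H_0^2(Q).\tag{30}$$

To get (30), test with the nodal interpolant of $z$. To get (29), test with the interpolant of $\chi^2u$, where $\chi$ is a cutoff function. On an element of diameter $h_e$, the gradient of the interpolation error is at most $Ch_e(\|\chi\nabla u\|+\|u\|)$, while $h_e\|\nabla u\|\le C\|u\|$. The error terms can therefore be absorbed. For $h=0$ no interpolation is needed.

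*Proof of (26).* Let the bracket be at most one. By the Riesz representation, (28) holds for all $z\in W$, with $\|e^{-\tau\vartheta}F\|_P\le C$. The energy estimate gives $\|u\|_{H^1(P)}\le Ce^\tau$, which settles the case of bounded $\tau$.

Consider any sequence of such functions and meshes with $\tau\to\infty$, and form the profiles of $1_Gu$. On $\partial H$, the energy estimate gives $U\le1=\vartheta$. On $G\cup\partial P$, (29) bounds the profile of $\nabla u$ by $\max(U,\vartheta)$. There, (24) and (30) give

$$U'\le\max(\vartheta,\,U-2\gamma).$$

Lemma 4.8 yields $U\le\vartheta$. The profile of $\nabla u$ is then at most $\vartheta$ on all of $\overline P$. Hence $\|u\|_+\le e^{o(\tau)}$ along every sequence, which proves (26).

*Proof of (27).* Again let the bracket be at most one, and normalize $w$ by $\int_Hw=0$. Then $\|w\|_{H^1(H)}\le Ce^{-\tau}$. Equation (28) holds for $w$ with $\|e^{\tau\vartheta}F\|_P\le C$, and with an additional source that is bounded in $L^2(\partial P)$. Thus $\|w\|_{H^1(P)}\le C$.

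The profile of $1_Gw$ therefore satisfies $U\le0=-\vartheta$ on $\partial P$. On $G\cup\partial H$, the bound in $H^1(H)$, together with (24), (29) and (30), gives

$$U'\le\max(-\vartheta,\,U-2\gamma).$$

Lemma 4.8, with $g=-\vartheta$, and (29) now give (27).

*Conclusion.* Let $\mathcal A_\alpha x=f$, with $x=(v,u,w)$ and $f=(f_1,f_2,f_3)$. Measure $x$ in the norm defined by (5), and $f$ in the dual norm. Testing with $(v,u,-w)$ gives

$$\alpha\|v\|_{H^1(H)}^2+\|Tu\|_{L^2(\partial P)}^2\le\|f\|\,\|x\|.$$

The three equations read

$$B'w=f_1-\alpha Lv,\qquad A'w=f_2-Ku,\qquad Au=f_3-Bv.$$

Testing the first with $w|_H$, normalized to have mean zero, bounds $\alpha^{-1/2}\|\nabla w\|_H$. It follows that both brackets in (26) and (27) are at most $C\big(\|f\|+(\|f\|\|x\|)^{1/2}\big)$. Hence $\|x\|\le C\alpha^{-\epsilon}\|f\|$. Since $\mathcal A_\alpha$ is symmetric and uniformly bounded, the theorem follows. $\square$

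## APPENDIX A

We prove Lemma 4.4. A real polynomial is called *stable* if it has no zero with all variables in the open upper half-plane, or if it vanishes identically. We use three standard facts [21]:

- The polynomial $\det(\sum z_iA_i)$ is stable when the matrices $A_i$ are positive semidefinite.
- Stability is preserved by fixing a variable at a real value, and by the operators $c_0+\sum c_i\partial_i$ with nonnegative coefficients.
- If $a_0+a_1k+a_2y+a_3ky$ is stable, then $a_0a_3\le a_1a_2$.

The polynomial

$$p(k,y)=\det\big(\operatorname{diag}y+\Gamma^*(\operatorname{diag}k)\Gamma\big)=\sum_{|S|=|T|}(\det\Gamma_{S,T})^2\prod_{x\in S}k_x\prod_{x\notin T}y_x$$

is stable, and $e^{2\mathcal D(\Gamma_\psi)}=p(z,z)/\prod z_x$ for $z=e^{2\psi}$.

Fix an index $x$ and put $l_\pm=e^{2\psi_\pm(x)}$. Write $p=a_0+a_1k_x+a_2y_x+a_3k_xy_x$, and define

$$\mathcal T_xp=\big(l_+^{-1}+N\partial_{k_x}+\partial_{y_x}\big)p\,\Big|_{k_x=l_-,\,y_x=0}=\frac{a_0}{l_+}+\Big(N+\frac{l_-}{l_+}\Big)a_1+a_2+l_-a_3.$$

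This polynomial in the remaining variables is stable and multiaffine, with nonnegative coefficients.

Give the remaining variables positive values, and let $z_x$ be the point of $[l_-,l_+]$ closest to $\sqrt{a_0/a_3}$. Since $2\sqrt{a_0a_3}\le2\sqrt{a_1a_2}\le Na_1+a_2/N$,

$$\frac{a_0}{z_x}+a_1+a_2+a_3z_x\le\frac{a_0}{l_+}+a_1+a_2+l_-a_3+2\sqrt{a_0a_3}\le\Big(1+\frac1N\Big)\mathcal T_xp.$$

Minimize over the remaining variables and repeat the argument for all $N$ indices. We obtain

$$\min_\psi e^{2\mathcal D(\Gamma_\psi)}\le e\sum_{|S|=|T|}(2N)^{|S|}e^{2\psi_-(S\setminus T)-2\psi_+(T\setminus S)}(\det\Gamma_{S,T})^2.$$

Finally, $\sum_{|S|=|T|}N^{-2|S|}\le e$. The sum above is therefore at most $e$ times the maximum of its terms weighted by $N^{2|S|}$. Taking square roots proves the lemma. $\square$

## APPENDIX B

We prove Lemma 4.6, and may assume that $\tau$ is large. The idea is to join $\omega$ to $\omega_*$ by an analytic disc whose real points near zero have almost the same law as $\omega$.

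For $j\ge1$, let $\Pi_j$ be a fixed $C^3$ extension followed by mollification at scale $\tau^{-j}$. Let $\Pi_0=0$. Then

$$\|\Pi_j-\Pi_{j-1}\|_{C^3\to C^2}\le C\tau^{1-j},\qquad\|\Pi_j\|_{C^3\to\mathcal H}\le C\tau^{sj}.$$

Define

$$K_\zeta=\sum_{j\ge1}\zeta^{4j}(\Pi_j-\Pi_{j-1}),\qquad\omega^\zeta=\omega-K_\zeta\omega+\zeta\operatorname{Im}\omega_*-\zeta^2\operatorname{Re}\omega_*.$$

At $\zeta=i$ the sum telescopes, and $\omega^\zeta=\omega_*$.

*A bound along the disc.* Suppose that $\|\omega\|_{C^3}\le\tau^{1/10}$. By Fernique's theorem, this fails with probability $O(\tau^{-2})$. On the disc $|\zeta-i|<r=\tau^{1/20}$, the map $\zeta\mapsto\omega^\zeta$ is holomorphic, and $\|\omega^\zeta\|_{C^2}\le C\tau^{3/10}\le\tau^{1/3}$. Hence

$$q(\zeta)=\eta-\ln|\Phi(\omega^\zeta)|$$

is nonnegative and superharmonic there, with $q(i)\le2\eta$.

By Jensen's formula, $\Phi(\omega^\zeta)$ has $n\le C\eta/\ln\tau$ zeros $\zeta_l$ in $|\zeta-i|<4$. Subtract from $q$ the Green functions of the large disc with these poles. The remainder is nonnegative, and it is harmonic in $|\zeta-i|<4$. By Harnack's inequality, it is at most $6\eta$ on $[0,1]$. Therefore

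$$q(\zeta)\le6\eta+\sum_{l=1}^n\ln\frac{2r}{|\zeta-\zeta_l|},\qquad0\le\zeta\le1.$$

Since $n\le C\tau^3$, we have $q\le C\eta$ on $[0,1]$ outside a set of measure $\tau^{-s-2}$. By Fubini's theorem, there is a deterministic $\zeta\in[0,\tau^{-s}]$ with

$$\mathbb P\big(|\Phi(\omega^\zeta)|<e^{-C\eta}\big)\le C\tau^{-2}.\tag{31}$$

*Comparison of the laws.* For this $\zeta$, $\|K_\zeta\|_{C^3\to\mathcal H}\le C\tau^{-3}$. The means of $\omega^\zeta$ and $\omega$ differ by $O(\tau^{-3})$ in $\mathcal H$. Relative to $\mathcal H$, the covariance of $\omega^\zeta$ is $(I-K_\zeta)(I-K_\zeta)^*$, and

$$\|K_\zeta\|_{HS(\mathcal H)}^2=\mathbb E\|K_\zeta(\omega-\mathbb E\omega)\|_{\mathcal H}^2\le C\tau^{-6}.$$

The Feldman–Hájek formula [3] bounds the relative entropy of the two Gaussian laws by $C\tau^{-6}$. By Pinsker's inequality, their total variation distance is $O(\tau^{-3})$. Thus (31) holds with $\omega$ in place of $\omega^\zeta$. $\square$
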